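# Towards Robust Conversational Recommendations: A $\sqrt d$ Saving Without Trusting the Answers

Claude

*Autonomous unpublished manuscript*

## Abstract

Conversational recommenders learn from what users say as well as from what they click. With smoothed key terms, `ConUCB-EVOI` lowers the regret of linear contextual bandits from $\widetilde O(d\sqrt T)$ to $O(\sqrt{dT\log T}+d)$, where $d$ is the dimension and $T$ the horizon. This guarantee assumes that answers and rewards come from the same preference vector, and without that assumption the regret can be linear. We remove the assumption using two techniques: (1) *exploration at a trust radius*, and (2) a *forecast test* that refutes a wrong estimate long before a correct one could be learned. Our algorithm, `ConVerify`, has regret $O(\sqrt{(d+D_T)T})$, where $D_T$ is the unknown total squared distortion of the answers. For truthful answers this is $O(\sqrt{dT})$. If the arm sets are chosen in advance, the same algorithm also has regret $O(d\sqrt T\log(dT))$ whatever the user says. If they are chosen adaptively, the worst-case bound becomes $O(d^{3/2}\sqrt T\log(dT))$, and we prove that every algorithm with optimal truthful regret must pay this extra $\sqrt d$. The bounds are tight at every distortion level, up to one logarithmic factor.

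## CCS Concepts

• **Information systems** → **Recommender systems**; • **Theory of computation** → **Online learning theory**.

## Keywords

Conversational Recommendation, Unreliable Feedback, Linear Bandit, Sequential Testing

## 1 Introduction

A recommender system knows little about a new user, and clicks reveal preferences slowly. Conversational systems shorten this cold start by asking about *key terms*, such as genres or topics. The conversational bandit model [2] measures the benefit of these questions by cumulative regret.

The paper that introduced `ConTS-EVOI` and `ConUCB-EVOI` [1] showed that the benefit can be polynomial in the dimension. With randomly perturbed key terms and a constant rate of questions, its two theorems give regret $O(d\sqrt T\log T)$ and $O(\sqrt{dT\log T}+d)$. The second bound saves a factor $\sqrt d$ over `LinUCB` [3].

Both theorems assume that answers are unbiased measurements of the vector that generates rewards. A user who praises documentaries and watches comedies violates this assumption. The obvious remedy is to compare the answers with an estimate built from rewards. However, the saving arises precisely because rewards give a much coarser estimate. *Can a learner keep the $\sqrt d$ saving when answers are truthful, and lose nothing against `LinUCB` when they are not?*

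We show that it can for every sequence of arm sets fixed in advance, and that it cannot when arm sets react to past rewards. Our contributions are the following.

- **A Verification Mechanism**: We give a sequential test that detects squared prediction error of order $\sqrt d$, up to logarithms, whereas a confidence ellipsoid needs order $d$. It tolerates the estimation error of truthful answers and does not need the exact noise variance.
- **A Stronger Regret Theorem**: Under the assumptions of [1], `ConVerify` has regret $O(\sqrt{dT})$, which improves both of its theorems. It also adapts to any amount of distortion without being told that amount (Theorem 1).
- **Matching Lower Bounds**: For arm sets fixed in advance, knowing the distortion would gain at most a logarithmic factor (Theorem 2). For adaptive arm sets, the product of truthful and worst-case regret is $\Omega(d^2T)$ unless the latter is linear (Theorem 3).

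## 2 Related Work

Two lines of research bear on this problem.

The first is *conversational contextual bandits*. Zhang et al. [2] used separate vectors for the two kinds of feedback and obtained $\widetilde O(d\sqrt T)$ regret. Wang et al. [4] identified the two vectors and pooled the data. Under that identification, [1] and Liu et al. [5] obtained leading term $O(\sqrt{dT\log T})$, the best published bound we know. Liu et al. also proved an $\Omega(\sqrt{dT})$ lower bound. Zou et al. [6] treat generalized linear models with comparison feedback. We know of no earlier bound that keeps the $\sqrt d$ saving and also covers unreliable answers.

The second is *learning with advice that may be wrong*. Lattimore [7] showed that favoring one arm raises the regret against others. Cheung and Lyu [8] found a related obstruction for offline data with unknown bias. The closest positive result is by Cutkosky et al. [9]. On the fixed Euclidean ball, they obtain $\widetilde O(\sqrt T)$ regret from an accurate hint and $\widetilde O(d\sqrt T)$ otherwise, by estimating a norm instead of a vector. Foster et al. [10] likewise exploit the gap between testing and estimation, for model selection with i.i.d. contexts. We use the same principle for arbitrary changing arm sets.

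Several of our tools are borrowed. The exploration rule is the log-determinant barrier of Foster et al. [11]. Correlating residuals with predictable forecasts comes from testing by betting [12]. Our adaptive lower bound combines the safe-arm argument of [7] with arm sets built from a Gaussian posterior. Jin [13] used such arm sets to separate adaptive from oblivious contexts when there are few arms.

## 3 Background and Problem Formulation

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_V^2=x^\top Vx$. The letters $C,c$ denote positive universal constants whose values may change.

### 3.1 Conversational Bandits

In round $t$ the learner receives a finite set $\mathcal A_t\subset\mathbb R^d$ of unit vectors, called arms. It selects $x_t\in\mathcal A_t$ and observes $r_t=x_t^\top\theta^*+\eta_t$, where $\|\theta^*\|\le1$. Its regret is

$$R(T)=\sum_{t=1}^T\Big(\max_{x\in\mathcal A_t}x^\top\theta^*-x_t^\top\theta^*\Big).$$

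As in the proofs of [1], the conversation schedule is linear with rate $b\in(0,1]$. When $\lfloor bt\rfloor>\lfloor b(t-1)\rfloor$, the learner may ask about one key term before selecting an arm. The key terms form a finite set $\mathcal K$ of unit vectors.

**Definition 1** (Smoothed key term contexts [1]). At each conversation, every key term receives a fresh additive perturbation. Its coordinates are independent $\mathcal N(0,\sigma^2)$ variables conditioned to lie in $[-R,R]$.

We put $\sigma_0=\min\{\sigma,R\}$ and $\mu_0=b\min\{1,\sigma_0^2\}$.

### 3.2 Unreliable Answers

Let $z_i$ be the smoothed key term in the $i$-th question. The answer is

$$\widetilde r_i=z_i^\top\theta^*+\xi_i+\widetilde\eta_i .$$

The *distortion* $\xi_i$ may depend arbitrarily on $\theta^*$, the question and the past. Let $D_T=\sum_i\xi_i^2$, summed over the first $T$ rounds. The user is *truthful* if every $\xi_i$ is zero, which is the model of [1].

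Each noise variable is 1-sub-Gaussian conditionally on everything generated before it. The arm sets are *oblivious* if the whole sequence is fixed in advance, possibly depending on $\theta^*$. They are *adaptive* if $\mathcal A_t$ may also depend on earlier rounds.

## 4 Key Techniques

The answers provide a center $\widehat\theta$. The learner provisionally assumes that $\|\theta^*-\widehat\theta\|\le\rho$ and uses rewards to test this assumption. We call $\rho$ the *trust radius*.

### 4.1 Exploration at a Trust Radius

The arm is drawn from

$$p_t\in\arg\max_{p}\Big\{\mathbb E_{x\sim p}[x^\top\widehat\theta]+\frac\rho d\log\det\mathbb E_{x\sim p}[xx^\top]\Big\},\tag{1}$$

where $p$ ranges over distributions on $\mathcal A_t$ and the determinant is taken on the span of $\mathcal A_t$. Ties are broken by a fixed rule. This distribution gives up at most $\rho$ in predicted reward. While $\widehat\theta$ and $\rho$ stay fixed, it does not use the observed rewards.

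### 4.2 The Forecast Test

A *trial* is a run of rounds that use (1) with the same center and radius. Number its rounds $s=1,2,\dots$ and define

$$y_s=r_s-x_s^\top\widehat\theta,\qquad V_s=I+\sum_{i<s}x_ix_i^\top,\qquad f_s=x_s^\top V_s^{-1}\sum_{i<s}x_iy_i .$$

Thus $f_s$ is the ridge forecast of the residual $y_s$. After $m$ rounds, let $X$ have rows $x_1^\top,\dots,x_m^\top$, and let $y,f\in\mathbb R^m$ collect the residuals and forecasts.

**Definition 2** (Forecast test). Given $L\ge1$, let $\mathcal U_m$ be the set of $u\in\mathbb R^d$ satisfying

$$\|u\|\le\rho,\qquad \|X^\top(y-Xu)\|\le3\sqrt{mL},\qquad |f^\top(y-Xu)|\le2\sqrt L\,(1+\|f\|).\tag{2}$$

The test *rejects* if $\mathcal U_m$ is empty.

The intuition is as follows. A wrong center contributes its total squared prediction error to $f^\top y$. Pure noise produces forecasts of norm about $\sqrt d$, and so contributes only about $\sqrt d$. The error is therefore visible while the forecasts are still mostly noise. The correction $u$ absorbs errors within the trust radius, and the middle constraint stops $u$ from hiding larger ones.

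## 5 Algorithm Design

`ConVerify` works in epochs $\{n,\dots,2n-1\}$, for $n=1,2,4,\dots$.

---

**Algorithm 1:** `ConVerify`

**Input:** $\delta\in(0,1)$ and $\mu\in(0,\mu_0]$, by default $\mu=\mu_0$.

For $t=1,2,\dots$:

1. Receive $\mathcal A_t$.
2. If a conversation is allowed, ask about the smoothed version of a uniformly random key term.
3. If $t$ is a power of two, start an epoch. Set $n=t$, $L=\log(200dn^3/\delta)$ and $\rho=\sqrt{d/(\mu n)}$. Let $\widehat\theta$ be the minimum-norm least-squares fit to all answers, projected onto the unit ball. Clear the trial data.
4. If $\rho\ge dL/\sqrt n$, select the arm by `LinUCB`. It starts afresh on its first use in the epoch, with regularizer $1$ and failure probability $e^{-L}$.
5. Otherwise draw $x_t$ from (1) and add $(x_t,r_t)$ to the trial data. If the test rejects, double $\rho$ and clear the trial data.

---

### 5.1 Key Term Selection

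Line 2 agrees with the rule of [1] in the regime analyzed there. At the first question of a round, its prior and current estimates coincide, so all gradient-based EVOI scores are equal. When $b\le1$, every question is the first of its round. We break these ties uniformly.

### 5.2 Arm Selection

Answers determine the center, and rewards determine how far it is trusted. Each rejection doubles the exploration budget. Once that budget reaches the cost of learning from rewards alone, `LinUCB` takes over for the rest of the epoch. Both (1) and the feasibility of (2) are convex programs. The algorithm does not know $T$, $D_T$, or whether the arm sets are adaptive.

## 6 Theoretical Analysis

Theorem 1 is proved in Appendix B, and Theorems 2 and 3 in Appendix C.

**Theorem 1** (Regret of `ConVerify`). *For every $T$, with probability at least $1-\delta$, the following hold together.*

*(a) For oblivious or adaptive arm sets,*
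$$R(T)\le C\sqrt{\big(d+D_T+\log(2/\delta)\big)T/\mu}.$$

*(b) For oblivious arm sets and arbitrary answers,*
$$R(T)\le Cd\sqrt T\log(2dT/\delta).$$

*(c) For adaptive arm sets and arbitrary answers,*
$$R(T)\le Cd\sqrt T\,\big(1+\sqrt{d\mu}\big)\log(2dT/\delta).$$

*If the answers follow a second vector $\widetilde\theta$, so that $\xi_i=z_i^\top(\widetilde\theta-\theta^*)$, then $D_T$ may be replaced in (a) by $\mu T\|\widetilde\theta-\theta^*\|^2$.*

In the two lower bounds, $\sigma_0\le1$ and $d$ exceeds a universal constant. The algorithm may know $T$ and $D$.

**Theorem 2** (Lower bound at each distortion level). *For every algorithm and $D\ge0$, there is an instance with one fixed arm set on which, with probability at least $0.8$, both $D_T\le D$ and*
$$R(T)\ge c\min\Big\{T,\ \sqrt{(d+D)T/\mu_0},\ d\sqrt T\Big\}.$$

**Theorem 3** (Price of adaptive arm sets). *Let $B>0$. Suppose an algorithm has $R(T)\le B$ with probability at least $0.9$ on every truthful instance with adaptive arm sets. For every $D>0$, there is an instance with adaptive arm sets on which, with probability at least $0.8$, both $D_T\le D$ and*
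$$R(T)\ge c\min\Big\{T,\ \sqrt{DT/\mu_0},\ d^2T/B\Big\}.$$

**Table 1: Orders of regret for constant $b,\sigma,R,\delta$ and $T\ge d^3$.**

| Algorithm | Truthful answers | Any answers, oblivious sets | Any answers, adaptive sets |
|---|---|---|---|
| `LinUCB` [3] | $d\sqrt T\log T$ | $d\sqrt T\log T$ | $d\sqrt T\log T$ |
| `ConTS-EVOI` [1] | $d\sqrt T\log T$ | can be linear | can be linear |
| `ConUCB-EVOI` [1] | $\sqrt{dT\log T}+d$ | can be linear | can be linear |
| `CLiSK` [5] | $\sqrt{dT\log T}+d$ | not covered | not covered |
| `ConVerify` (Theorem 1) | $\sqrt{dT}$ | $d\sqrt T\log T$ | $d^{3/2}\sqrt T\log T$ |
| Lower bounds (Theorems 2, 3) | $\sqrt{dT}$ | $d\sqrt T$ | $d^{3/2}\sqrt T$ † |

† For algorithms with $O(\sqrt{dT})$ truthful regret.

For truthful answers, part (a) removes the factor $\sqrt{\log T}$ and the additive term from Theorem 2 of [1]. It also removes the factor $\sqrt{\log|\mathcal K|}$ that appears in its proof. Taken separately, (a) is attained by playing greedily on the center, and (b) by ignoring the answers. The main content of Theorem 1 is that one algorithm attains both.

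Take $\mu=\mu_0$ and constant $\delta$. For oblivious sets, Theorem 2 matches the minimum of (a), (b) and the trivial bound $2T$, up to the logarithm in (b). For adaptive sets, Theorems 2 and 3 together match the minimum of (a), (c) and $2T$ in the same sense, among algorithms with truthful regret $O(\sqrt{dT/\mu_0})$.

Smaller values of $\mu$ trace the rest of the trade-off. With $B=\sqrt{dT/\mu}$, the truthful regret is $O(B)$ and the worst-case regret is $\widetilde O(d\sqrt T+d^2T/B)$.

## 7 Evaluation

We report no experiments. One exactly solvable instance shows that the algorithms of [1] need their assumption.

Let $d=1$, with arms $\pm1$, the single key term $1$, and $\theta^*=b/2$. Let the answers follow $\widetilde\theta=-1$. Since $\mathbb Ez^2\ge1$, the strong law of large numbers shows that the pooled ridge estimate converges to

$$\frac{b/2-b\,\mathbb Ez^2}{1+b\,\mathbb Ez^2}<0 .$$

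The two UCB bonuses are equal, and the Thompson perturbation tends to zero almost surely. Both algorithms therefore eventually select $-1$ forever, losing $b$ per round. On the same instance, `ConVerify` has regret $O(\sqrt T\log T)$.

## 8 Conclusion

The $\sqrt d$ saving from smoothed key terms can be obtained without assuming that answers are reliable. For oblivious arm sets, the learner keeps the worst-case guarantee of `LinUCB`. For adaptive arm sets, the saving must be repaid as an equal factor in the worst case. Our analysis covers linear conversation schedules and leaves one logarithmic factor open. Each round also requires convex optimization, which costs more than a Thompson sampling step.

## A Technical Lemmas for Exploration and the Forecast Test

Within an epoch, write $w=\theta^*-\widehat\theta$, so that $\|w\|\le2$. Within a trial, $y=Xw+\eta$.

Generate each question and each arm draw from its own independent seed. Seeds used after a noise variable are independent of that variable and its past. Hence the sub-Gaussian condition survives conditioning on all seeds. By iterated conditioning, a block $\eta$ of consecutive reward noises, or of consecutive answer noises, satisfies

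$$\mathbb E\big[e^{a^\top\eta}\mid\text{the past of the block and all seeds}\big]\le e^{\|a\|^2/2}\quad\text{for all }a.\tag{3}$$

**Lemma 1.** *Fix an epoch with $n\le T$, and let $\ell\ge1$. With probability at least $1-2e^{-\ell}$,*
$$\|w\|\le C\sqrt{(d+D_T+\ell)/(\mu n)}.$$
*If the answers follow $\widetilde\theta$, then $D_T$ may be replaced by $\mu n\|\widetilde\theta-\theta^*\|^2$.*

PROOF. There are $N=\lfloor bn\rfloor$ answers. Since $\|w\|\le2$ and $\mu\le b$, we may assume $N\ge C_1(d+\ell)$ for a large constant $C_1$. In particular $N\ge bn/2$. The questions are i.i.d., and we bound their design matrix $Z$ by the small-ball method [14].

A perturbation coordinate has density at most $e^{1/2}/(2\sigma_0)<1/\sigma_0$. It therefore exceeds $\sigma_0/4$ in absolute value with probability at least $1/2$, and its variance is at least $\sigma_0^2/32$. Its fourth moment is at most $3\sigma_0^4$.

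For a unit vector $q$ and a perturbation $\varepsilon$, the symmetric variable $q^\top\varepsilon$ thus has variance at least $\sigma_0^2/32$ and fourth moment at most $9\sigma_0^4$. The Paley–Zygmund inequality gives $\Pr(|q^\top\varepsilon|\ge\sigma_0/8)\ge4c_0$ for a universal $c_0>0$. By symmetry, $\Pr(|q^\top z_i|\ge\sigma_0/8)\ge2c_0$.

Apply Lemma 9 with deviation $c_0$. If $C_1$ is large enough, then with probability at least $1-e^{-\ell}$, every unit $q$ has $|q^\top z_i|\ge\sigma_0/8$ for at least $c_0N$ indices. On this event $Z^\top Z\succeq c\sigma_0^2NI\succeq c\mu nI$.

Let $\Pi$ project onto the column space of $Z$. By (3) and Lemma 7, with probability at least $1-e^{-\ell}$ the least-squares fit satisfies

$$\|Z(\theta^{\rm LS}-\theta^*)\|=\|\Pi(\xi+\widetilde\eta)\|\le\sqrt{D_T}+\sqrt d+\sqrt{2\ell}.$$

Projection onto the unit ball does not increase the distance to $\theta^*$, which proves the first claim. For the second, the distortion $\xi=Z(\widetilde\theta-\theta^*)$ shifts $\theta^{\rm LS}$ by exactly $\widetilde\theta-\theta^*$. $\square$

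For a trial round, let $\Sigma_t=\mathbb E_{x\sim p_t}[xx^\top]$, and let $\overline{\rm reg}_t$ be the mean regret under $p_t$.

**Lemma 2.** *We have $\overline{\rm reg}_t\le\rho+2\|w\|$. Moreover, for every $u$ with $\|u\|\le\rho$,*
$$\overline{\rm reg}_t\le4\rho+\frac d{2\rho}\|w-u\|_{\Sigma_t}^2 .$$

PROOF. Let $x^*$ be an optimal arm and $\bar x$ the mean of $p_t$. The objective in (1) is finite at its maximum, so $\Sigma_t$ is invertible on the span of $\mathcal A_t$. That span has dimension at most $d$. The derivative of the objective towards the point mass at $x^*$ is nonpositive, which gives

$$(x^*-\bar x)^\top\widehat\theta+\frac\rho d\|x^*\|_{\Sigma_t^{-1}}^2\le\rho.\tag{4}$$

Since $\overline{\rm reg}_t=(x^*-\bar x)^\top(\widehat\theta+w)$, the first claim follows.

Put $v=w-u$. Then $(x^*-\bar x)^\top u\le2\rho$, and

$$x^{*\top}v\le\frac\rho d\|x^*\|_{\Sigma_t^{-1}}^2+\frac d{4\rho}\|v\|_{\Sigma_t}^2,\qquad-\bar x^\top v\le\|v\|_{\Sigma_t}\le\frac\rho d+\frac d{4\rho}\|v\|_{\Sigma_t}^2 .$$

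Adding these three inequalities to (4) proves the second claim. $\square$

Write $f=Fy$. The matrix $F$ is strictly lower triangular, with entries $F_{si}=x_s^\top V_s^{-1}x_i$ for $i<s$. Let $h_s=x_s^\top V_s^{-1}x_s\le1$.

**Lemma 3.** *For every $v\in\mathbb R^m$,*
$$\sum_{s\le m}\frac{(v_s-(Fv)_s)^2}{1+h_s}=\min_\theta\big\{\|v-X\theta\|^2+\|\theta\|^2\big\}.\tag{5}$$
*Consequently, $\|F\|\le3$ and $\|(I-F)Xw\|\le3$.*

PROOF. The identity is known [15], and we recall its proof. The objective on the first $s-1$ observations equals its minimum plus $\|\theta-\theta_s\|_{V_s}^2$, where $\theta_s$ is its minimizer. Adding $(v_s-x_s^\top\theta)^2$ raises the minimum by $(v_s-x_s^\top\theta_s)^2/(1+h_s)$. Since $x_s^\top\theta_s=(Fv)_s$, summing gives (5).

Taking $\theta=0$ gives $\|I-F\|\le\sqrt2$. Taking $v=Xw$ and $\theta=w$ gives $\|(I-F)Xw\|\le2\sqrt2$. $\square$

**Lemma 4.** *With probability at least $1-\delta/4$, every run of `LinUCB` has regret at most $9dL\sqrt n$, and the following hold after every round $m$ of every trial:*

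1. $\|X^\top\eta\|\le3\sqrt{mL}$.
2. $\|F\eta\|\le7\sqrt{dL}$.
3. $|f^\top\eta|\le2\sqrt L\,(1+\|f\|)$.
4. $\sum_{s\le m}\Sigma_s\preceq2X^\top X+2LI$.
5. *If the arm sets are oblivious, then $\|X^\top F\eta\|\le9\sqrt{mL}$ and $|w^\top X^\top F\eta|\le9\sqrt L\,\|Xw\|$.*

PROOF. Fix a starting round and $m\le n$, and condition on a past in which a trial starts there. For items 1–4, set $x_s=0$ and $\Sigma_s=0$ after the trial ends.

*Item 1.* Lemma 6 with $\lambda=m$ gives $\|X^\top\eta\|^2\le2m(2L+1)$, except with probability $e^{-L}$. Here we used $X^\top X\preceq mI$ and $\log\det(I+X^\top X/m)\le1$.

*Item 2.* Put $a_s=(F\eta)_s/(1+h_s)$ and $Q=\sum_s(F\eta)_s^2/(1+h_s)$. Then $Q\ge\sum_sa_s^2$ and $Q\ge\|F\eta\|^2/2$. For $v=\eta$, the right side of (5) is at most $\|\eta\|^2$. Expanding the left side yields

$$Q\le\sum_sh_s\eta_s^2+2\sum_sa_s\eta_s .$$

Both $a_s$ and $h_s$ are determined before $\eta_s$. Conditionally, $\mathbb Ee^{a_s\eta_s/2}\le e^{a_s^2/8}$ and $\mathbb Ee^{h_s\eta_s^2/4}\le(1-h_s/2)^{-1/2}\le e^{h_s/2}$. Apply Markov's inequality to the two resulting supermartingales, and bound $\sum_sh_s$ by Lemma 6. Except with probability $2e^{-L}$,

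$$\sum_sa_s\eta_s\le Q/4+2L,\qquad\sum_sh_s\eta_s^2\le2\sum_sh_s+4L\le4dL+4L .$$

Hence $Q\le24dL$ and $\|F\eta\|^2\le48dL$.

*Item 3.* Apply Lemma 6 to the scalar features $f_s$, with $\lambda=1$. Except with probability $e^{-L}$,

$$(f^\top\eta)^2\le(1+\|f\|^2)\big(2L+\log(1+\|f\|^2)\big).$$

Item 2 and Lemma 3 give $\|f\|\le6\sqrt n+7\sqrt{dL}$. Thus $1+\|f\|^2\le171ndL\le e^{2L}$, and the claim follows.

*Item 4.* We have $e^{-x_sx_s^\top}\preceq I-x_sx_s^\top/2$. The logarithm of its conditional mean is therefore at most $-\Sigma_s/2$. Applying Lemma 8 successively gives

$$\mathbb E\operatorname{tr}\exp\Big(\tfrac12\sum_s\Sigma_s-X^\top X\Big)\le d .$$

So item 4 fails with probability at most $de^{-L}$.

*Item 5.* Condition also on all seeds. Let $X$ consist of the $m$ arms that (1) would draw if the center and radius never changed. Because the arm sets are oblivious, $X$ and $F$ are now deterministic. They equal the actual matrices whenever the trial lasts at least $m$ rounds.

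By Lemma 3, the Frobenius norms of $X^\top F$ and $w^\top X^\top F$ are at most $3\sqrt m$ and $3\|Xw\|$. Apply (3) and Lemma 7 to each, using $1+\sqrt{2L}\le3\sqrt L$. Item 5 fails with probability at most $2e^{-L}$.

An epoch has at most $n^2$ pairs of a starting round and a length. The failure probabilities therefore sum to at most $\sum_n7dn^2e^{-L}\le0.07\delta$.

Finally, the confidence radius of `LinUCB` is at most $1+\sqrt{2L+d\log(1+n/d)}\le3\sqrt{dL}$ [3, Theorem 2]. Except with probability $e^{-L}$, optimism and Lemma 6 bound its regret by $2\cdot3\sqrt{dL}\cdot\sqrt{2ndL}\le9dL\sqrt n$. These failures add at most $0.01\delta$. $\square$

Let $\kappa=\sqrt d$ for oblivious arm sets and $\kappa=d$ for adaptive ones. The next lemma is the central step.

**Lemma 5.** *On the event of Lemma 4, the test never rejects when $\|w\|\le\rho$. Whatever the value of $w$, every $u\in\mathcal U_m$ satisfies*
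$$\|X(w-u)\|^2\le56\rho\sqrt{mL}+344\kappa L .$$

PROOF. If $\|w\|\le\rho$, items 1 and 3 give $w\in\mathcal U_m$.

Now let $u\in\mathcal U_m$, and put $v=w-u$ and $a=\|Xv\|$. Since $Xv=(y-Xu)-\eta$, conditions (2) and items 1 and 3 give

$$\|X^\top Xv\|\le6\sqrt{mL},\qquad|f^\top Xv|\le4\sqrt L\,(1+\|f\|).$$

With $g=(I-F)Xw$, the forecast decomposes as

$$f=Xv+Xu-g+F\eta .$$

Thus $\|f\|\le a+\rho\sqrt m+3+7\sqrt{dL}$. Taking the inner product of the decomposition with $Xv$,

$$\begin{aligned}a^2&=f^\top Xv-u^\top X^\top Xv+g^\top Xv-v^\top X^\top F\eta\\&\le7a\sqrt L+10\rho\sqrt{mL}+44\sqrt d\,L+|v^\top X^\top F\eta| .\end{aligned}$$

For adaptive sets, item 2 bounds the last term by $7a\sqrt{dL}$. For oblivious sets, write $v=w-u$ and use item 5 to bound it by

$$9\sqrt L\,\|Xw\|+9\rho\sqrt{mL}\le9a\sqrt L+18\rho\sqrt{mL}.$$

In both cases the claim follows, because $a^2\le Pa+Q$ implies $a^2\le P^2+2Q$. $\square$

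## B Regret Analysis of Algorithm 1

PROOF OF THEOREM 1. The regret ${\rm reg}_t$ of a round lies in $[0,2]$, and $e^x\le1+2x$ on $[0,1]$. Hence $\exp\sum({\rm reg}_t/2-\overline{\rm reg}_t)$, summed over trial rounds, is a supermartingale. With probability at least $1-\delta/4$,

$$\sum_{\text{trial rounds}}{\rm reg}_t\le2\sum_{\text{trial rounds}}\overline{\rm reg}_t+2\log(4/\delta).\tag{6}$$

The last term is absorbed in (b) and (c). It is absorbed in (a) if $\log(4/\delta)\le T$, and otherwise (a) follows from $R(T)\le2T$.

Work on the event of Lemma 4. Define the *cost* of an epoch as the sum of $\overline{\rm reg}_t$ over its trials plus the regret of its `LinUCB` run, both up to round $T$. Let $\rho_0=\sqrt{d/(\mu n)}$ be its initial radius.

*Part (a).* By Lemma 5, the radius doubles only when $\rho<\|w\|$. So $\rho\le\rho_0+2\|w\|$ throughout the epoch. By Lemma 2, a trial round costs at most $\rho_0+4\|w\|$. If `LinUCB` is used, its regret is at most $9dL\sqrt n\le9n\rho$. The epoch therefore costs at most $Cn(\rho_0+\|w\|)$.

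Let $J=\lfloor\log_2T\rfloor$. Apply Lemma 1 to the epoch $n=2^j$ with $\ell=\log(8/\delta)+J-j$. The failure probabilities sum to less than $\delta/2$. The total cost is then at most

$$C\sum_{j=0}^J\sqrt{2^j\big(d+D_T+\log(8/\delta)+J-j\big)/\mu}\le C\sqrt{\big(d+D_T+\log(2/\delta)\big)T/\mu}.$$

The statement about $\widetilde\theta$ follows in the same way from the second claim of Lemma 1.

*Parts (b) and (c).* We first show that a trial of length $l$ and radius $\rho$ costs at most

$$C\big(\rho l+d\sqrt{lL}+d\kappa L/\rho\big).\tag{7}$$

This is immediate if $\rho\ge1$ or $l=1$, since a round costs at most $2$. Otherwise, the test did not reject after round $m=l-1$, so there is some $u\in\mathcal U_m$. We have $\|w-u\|\le3$. Item 4 of Lemma 4 and Lemma 5 give

$$\sum_{s\le m}\|w-u\|_{\Sigma_s}^2\le2\|X(w-u)\|^2+18L\le C\big(\rho\sqrt{lL}+\kappa L\big).$$

Lemma 2 holds for all admissible $u$ simultaneously, so we may apply it with this $u$ to the first $m$ rounds. Adding $2$ for the last round proves (7).

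Now sum (7) over the trials of an epoch.

- Every radius is below $dL/\sqrt n$, so the first terms total at most $dL\sqrt n$.
- The radii are $2^i\rho_0$ with $2^i<L\sqrt{d\mu}$, so there are at most $3L$ trials. By Cauchy–Schwarz, the second terms total at most $dL\sqrt{3n}$.
- The third terms form a geometric series with sum at most $2d\kappa L/\rho_0=2\kappa L\sqrt{d\mu n}$.

Including `LinUCB`, the epoch costs at most $CL\sqrt n\,(d+\kappa\sqrt{d\mu})$. Summing over epochs and using (6),

$$R(T)\le C\sqrt T\,\big(d+\kappa\sqrt{d\mu}\big)\log(2dT/\delta).$$

Since $\mu\le1$, taking $\kappa=\sqrt d$ gives (b). Taking $\kappa=d$ gives (c). The total failure probability is at most $\delta$. $\square$

## C Proofs of the Lower Bounds

Let $\alpha=10^{-6}$ and $k=d-1\ge1/\alpha$. Both constructions use independent standard Gaussian noise and the single key term $e_1$. Write $x'$ for the last $k$ coordinates of $x$.

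For a nonzero subspace $H\subseteq\mathbb R^k$, let $N(H)$ be a finite $1/2$-net of its unit sphere, obtained by rotating a fixed net measurably. Then $\max_{x\in N(H)}x^\top v$ is at least half the length of the projection of $v$ onto $H$.

Take $\theta^*=(\Delta,\vartheta)$ with $\vartheta\sim\mathcal N(0,\tau^2I_k)$ and $\tau^2=\zeta^2/k$. The constants $\zeta\le1/3$ and $0\le\Delta\le\zeta/8$ are chosen below. By Chebyshev's inequality,

$$\Pr\big(\zeta/2\le\|\vartheta\|\le2\zeta\big)\ge1-4\alpha.\tag{8}$$

On this event $\|\theta^*\|\le1$. It suffices to show that this event and the claimed conclusion hold together with probability at least $0.8$ under the prior. Averaging then yields one admissible $\vartheta$.

Call the user *evasive* if $\xi_i=-z_i'^\top\vartheta$, so that the answers do not depend on $\vartheta$. Perturbation coordinates have variance at most $\sigma_0^2$, so an evasive user satisfies

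$$\mathbb ED_T\le\mu_0T\zeta^2.\tag{9}$$

Our arm sets will be functions of the observed history. The posterior of $\vartheta$ is therefore Gaussian, with some mean $m$ and covariance $(\tau^{-2}I+G)^{-1}$. Here $G$ sums $x'x'^\top$ over the selected arms, and also $z'z'^\top$ over the questions if the user is truthful. The law of total variance gives

$$\mathbb E\|m\|^2=k\tau^2-\mathbb E\operatorname{tr}(\tau^{-2}I+G)^{-1}\le\tau^4\,\mathbb E\operatorname{tr}G .$$

Suppose that at the end of round $T$,

$$\tau^2\,\mathbb E\operatorname{tr}G\le\alpha k.\tag{10}$$

Then every vector $q$ of norm at most one, computed from the learner's information at a given time, satisfies

$$\mathbb E|q^\top\vartheta|\le\sqrt{\mathbb E\|m\|^2+\tau^2}\le\sqrt{2\alpha}\,\zeta.\tag{11}$$

PROOF OF THEOREM 2. Let $\Delta=0$, use the arm set $\{0\}\times N(\mathbb R^k)$, and set

$$\zeta^2=\frac\alpha2\min\Big\{1,\ \frac{k^2}T,\ \frac{\max\{k,D\}}{\mu_0T}\Big\}.$$

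If $D\le k$, let the user be truthful. Then $\mathbb E\operatorname{tr}G\le T+\mu_0Tk$, so (10) holds. If $D>k$, let the user be evasive. Then $\operatorname{tr}G\le T$, so (10) holds again, and (9) gives $\Pr(D_T>D)\le\alpha$.

In both cases,

$$\frac{R(T)}T\ge\frac{\|\vartheta\|}2-\frac1T\sum_t|x_t'^\top\vartheta| .$$

By (11) and Markov's inequality, the last average exceeds $\zeta/8$ with probability at most $8\sqrt{2\alpha}$. Together with (8), this gives $R(T)\ge T\zeta/8$ and $D_T\le D$ with probability greater than $0.8$. $\square$

PROOF OF THEOREM 3. Set

$$\zeta=\min\Big\{\frac13,\ \sqrt{\frac{\alpha D}{\mu_0T}},\ \frac{\alpha k^2}{8B}\Big\},\qquad\Delta=\frac\zeta8,\qquad M=\frac B\Delta .$$

*The arm sets.* From the observed rewards, define

$$m_t=\Big(\tau^{-2}I+\sum_{s<t}x_s'x_s'^\top\Big)^{-1}\sum_{s<t}x_s'r_s .$$

Let $q_t$ be a unit vector parallel to $m_t$, or a fixed unit vector if $m_t=0$. Offer

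$$\mathcal A_t=\{e_1\}\cup\big(\{0\}\times N(q_t^\perp)\big),$$

and call the arms other than $e_1$ *risky*.

We compare two environments with this same rule. In the first, $\theta^*=\Delta e_1$ and the user is truthful. In the second, $\vartheta$ is drawn from the prior and the user is evasive, so $m_t$ is the posterior mean.

Modify the algorithm so that, when it is about to exceed $M$ risky selections, it selects $e_1$ from then on. Let $\mathcal G$ be the event that this never happens by round $T$. On $\mathcal G$, the two algorithms coincide. Let $P_0$ and $P_1$ be the laws of the modified interaction, including the learner's seeds, in the two environments.

*The environments are nearly indistinguishable.* In the first, each risky selection costs $\Delta$. The hypothesis therefore gives $P_0(\mathcal G)\ge0.9$.

Answers and rewards of $e_1$ have the same conditional law in both environments. A risky reward has law $\mathcal N(0,1)$ under $P_0$. Under $P_1$ its conditional law is $\mathcal N(0,1+v)$ with $0\le v\le\tau^2$, because the arm is orthogonal to the posterior mean. The divergence between these laws is

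$$\frac12\Big(\log(1+v)-\frac v{1+v}\Big)\le\frac{v^2}4 .$$

Since $M\tau^2=8B\zeta/k\le\alpha k$, the chain rule gives ${\rm KL}(P_0\|P_1)\le M\tau^4/4\le\alpha\zeta^2/4$. Pinsker's inequality yields $P_1(\mathcal G)\ge0.9-\sqrt\alpha$.

*The regret in the second environment.* The modified algorithm has $\operatorname{tr}G\le M$, so (10) holds. The best risky arm has mean at least $(\|\vartheta\|-|q_t^\top\vartheta|)/2$. The selected arm has mean at most $\Delta+|x_t'^\top\vartheta|$. Hence

$$\frac{R(T)}T\ge\frac{\|\vartheta\|}2-\frac\zeta8-\frac1T\sum_t\Big(\frac{|q_t^\top\vartheta|}2+|x_t'^\top\vartheta|\Big).$$

By (11), the last average exceeds $\zeta/16$ with probability at most $24\sqrt{2\alpha}$. By (9), $\Pr(D_T>D)\le\alpha$. Intersecting with (8) and $\mathcal G$, the original algorithm has $R(T)\ge T\zeta/16$ and $D_T\le D$ with probability at least

$$0.9-\sqrt\alpha-5\alpha-24\sqrt{2\alpha}>0.8 .\qquad\square$$

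## D Technical Inequalities

**Lemma 6** ([3, Theorem 1 and Lemmas 10–11]). *Let each vector $\phi_s$ be determined before the conditionally 1-sub-Gaussian variable $\eta_s$. Put $G=\sum_{s\le m}\phi_s\phi_s^\top$. For $\lambda,L>0$, with probability at least $1-e^{-L}$,*
$$\Big\|\sum_{s\le m}\phi_s\eta_s\Big\|_{(\lambda I+G)^{-1}}^2\le2L+\log\det(I+G/\lambda).$$
*Also, if $x_s\in\mathbb R^d$ have norm at most one and $V_s=I+\sum_{i<s}x_ix_i^\top$, then $\sum_{s\le m}\|x_s\|_{V_s^{-1}}^2\le2d\log(1+m/d)$.*

**Lemma 7** (Consequence of the main theorem of [16]). *Suppose $\mathbb Ee^{a^\top\eta}\le e^{\|a\|^2/2}$ for all $a$. For a fixed matrix $A$ and $\ell>0$, with probability at least $1-e^{-\ell}$,*
$$\|A\eta\|\le\|A\|_{\rm Frob}+\|A\|\sqrt{2\ell}.$$

**Lemma 8** ([17, Corollary 3.3]). *For a fixed symmetric matrix $H$ and a bounded random symmetric matrix $Y$,*
$$\mathbb E\operatorname{tr}\exp(H+Y)\le\operatorname{tr}\exp\big(H+\log\mathbb Ee^Y\big).$$

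**Lemma 9** (Vapnik–Chervonenkis inequality with Sauer's lemma [18, Chapters 12–13]). *Let $P_N$ be the empirical measure of $N\ge d+1$ independent samples from a law $P$ on $\mathbb R^d$. With $S$ ranging over unions of two closed half-spaces, for every $\epsilon>0$,*
$$\Pr\Big(\sup_S|P_N(S)-P(S)|>\epsilon\Big)\le8\Big(\frac{eN}{d+1}\Big)^{2(d+1)}e^{-N\epsilon^2/32}.$$
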